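# Connecting the efficient solutions of integer programs and matroid problems under improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $m\ge2$ positive linear criteria with nonnegative coefficients over a bounded integer program in standard form, or over the bases of a matroid. We prove that any two efficient solutions are joined by a chain of approximately efficient solutions whose steps consist of boundedly many Graver moves or basis exchanges. A bound depending only on $m$ and the relative tolerances exists if and only if at most one criterion has tolerance zero. For a common tolerance $0<\varepsilon\le1$, the bound is $O(m\varepsilon^{-2}\log^2(m/\varepsilon))$ for integer programs and $8m/\varepsilon$ for matroids. The latter has the optimal order when $\varepsilon\le10^{-4}/m$.

**MSC:** 90C29; 90C10; 90C27; 05B35

**Keywords:** Vector optimization; Improvement sets; Scalarization; Connectedness; Graver bases; Matroids

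## 1 Introduction

Improvement sets allow exact and approximate solutions of a vector problem to be treated together. They were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. Chen et al. [3] used them to formulate a unified vector equilibrium problem. Liang et al. [4] studied the connectedness of solution sets for its set-valued version (USVEP).

Connectedness allows one to pass from a known solution to the others by small changes. Naccache [5] established it for convex vector optimization. Gong [6], Gong and Yao [7], and Han and Huang [8] obtained it for vector equilibrium problems. These papers and [4] follow one scheme. First, the solutions of the linearly scalarized problems form a connected set. Second, a convexity hypothesis shows that they exhaust, or are dense in, the solution set. In [4] this hypothesis is near $E$-subconvexlikeness.

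For discrete problems the first step survives. Ehrgott [9] proved that the matroid bases obtained from weighted sums are connected by single exchanges; see also Bachtler et al. [10]. The second step fails, and so does the conclusion. Ehrgott and Klamroth [11] found disconnected efficient sets for shortest paths and spanning trees, and Gorski et al. [12] did so for many other classical problems. The positive results known to us need special data, such as two criteria of which one is binary [13].

Approximation has been studied separately. Papadimitriou and Yannakakis [14] developed the theory of Pareto sets with a relative tolerance, and Herzel et al. [15] showed that one criterion can be kept exact in such sets. Bazgan et al. [16] proved that weighted sums approximate a minimization problem with $m$ criteria only within a factor of about $m$.

This raises the question whether the tolerance in an improvement set can replace convexity in a connectedness theorem. We answer it for bounded integer programs and for matroids, with nonnegative linear costs. Any two efficient solutions can be joined through approximately efficient ones, by steps made of a bounded number of the moves that suffice for a single criterion. The bound is independent of the number of variables, the constraints and the costs. Our main result, Theorem 4.4, shows that such a bound exists exactly when at most one criterion is required to be exact. For matroids and small common tolerances, it also determines the order of the best bound.

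## 2 Preliminaries

Throughout, $m\ge2$, $0<\varepsilon\le1$ and $C=\mathbb R^m_+$. We write $\mathbf 1=(1,\dots,1)$ and $\mathbf 1'=(0,1,\dots,1)$. Inequalities and absolute values of vectors are taken coordinatewise. The relation $d\sqsubseteq d'$ means that $d_jd'_j\ge0$ and $|d_j|\le|d'_j|$ for all $j$.

The feasible set $A\subset\mathbb Z^n_+$ is nonempty and has one of two types.

- **Type (I).** $A=\{x\in\mathbb Z^n\mid Mx=b,\ 0\le x\le\bar x\}$, with integer data. The *moves* are the $\sqsubseteq$-minimal nonzero integer solutions of $Md=0$. They form the Graver basis of $M$.
- **Type (M).** $A$ consists of the incidence vectors of the bases of a matroid. The *moves* are the differences of two distinct unit vectors.

Inequality constraints are covered by slack variables of cost zero. For flow and assignment constraints, the moves are the signed cycles.

A move $d$ is a *move at* $x\in A$ if $x+d\in A$. Let $\operatorname{dist}(x,y)$ be the least number of moves leading from $x$ to $y$ inside $A$. For type (M), this is half the Hamming distance. Put $[x,y]=\{z\in A\mid z-x\sqsubseteq y-x\}$.

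The criteria are $f_i(x)=\sum_jc_{ij}x_j$ for $i=1,\dots,m$, where $c_{ij}\ge0$ and $f_i>0$ on $A$. Write $f=(f_1,\dots,f_m)$ and define
$$F(x,y)=\big(\ln f_i(y)-\ln f_i(x)\big)_{i=1}^m .$$

**Definition 2.1** ([1, 2]) A nonempty set $E\subset\mathbb R^m$ is an *improvement set* if $0\notin E$ and $E+C=E$.

For this bifunction, the solution set of (USVEP) is
$$S(E)=\{x\in A\mid F(x,y)\notin-E\ \text{ for all }y\in A\}.$$
For $a\in C$, let $E_a=a+(C\setminus\{0\})$. Then $S(E_0)$ is the efficient set, and $S(E_a)$ allows a factor $e^{a_i}$ in criterion $i$. A point is *supported* if it minimizes over $A$ a combination of $f_1,\dots,f_m$ with positive weights.

**Definition 2.2** A *$k$-chain* is a finite sequence in $A$ whose consecutive members are at distance at most $k$. A subset of $S\subset A$ is *$k$-connected in $S$* if any two of its points are joined by a $k$-chain contained in $S$.

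**Lemma 2.3** *Let $E\subset C$ be an improvement set and $a\in C\setminus\{0\}$. Then $S(a+C)\subset S(E+a)$. If $x\in S(E)$ and $F(x,z)\le a$, then $z\in S(E+a)$.*

*Proof* The first claim follows from $E+a\subset a+C$. For the second, $F(z,y)\in-(E+a)$ would give $F(x,y)=F(x,z)+F(z,y)\in-E-C=-E$. □

**Lemma 2.4** ([17, 18]) *Let $A$ have type (I) and $x,y\in A$. Then $y-x$ is a sum of moves $d_l\sqsubseteq y-x$. For every subsum $d$ we have $x+d\in[x,y]$. If $d,d'$ are disjoint subsums and $v$ is a separable convex function, then*
$$v(x+d)+v(x+d')\le v(x)+v(x+d+d').$$

**Lemma 2.5** ([19]) *Let $A$ have type (M) and $P=\operatorname{conv}A$.*

(i) *Prescribing some coordinates gives either the empty set or a set of type (M).*

(ii) *If $x,y\in A$ and $x_j\ne y_j$, there is a move $d$ with $d_j\neq0$ and $x+d,\ y-d\in[x,y]$.*

(iii) *A point of $A$ minimizes a linear function if no move at that point decreases it.*

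(iv) *Adjacent vertices of $P$ differ by a move.*

The edges of a face span its direction space. By (iv), at most $2r$ coordinates are therefore nonconstant on an $r$-dimensional face of $P$, and any two vertices of that face are at distance at most $r$.

**Lemma 2.6** ([20]) *Let $P\subset\mathbb R^n$ be nonempty, compact and convex, and let $G:[0,1]\times P\to P$ be continuous. Then $\{(t,\xi)\mid G(t,\xi)=\xi\}$ has a connected subset meeting both $\{0\}\times P$ and $\{1\}\times P$.*

The next lemma takes the place of the convexity hypothesis in [4].

**Lemma 2.7** *Let $A$ have either type, $x\in A$ and $\delta>0$. Let $v$ be separable convex, and let $w$ be linear with nonnegative coefficients. Suppose that*
$$v(x+d)\ge v(x)\quad\text{for every move $d$ at $x$ with } w(|d|)\le\delta. \tag{1}$$
*Then for every $y\in A$ there is $z\in[x,y]$ with $v(z)\le v(y)$ and $\operatorname{dist}(x,z)\le (w(x)+w(y))/\delta$.*

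*Proof* Put $k=(w(x)+w(y))/\delta$, so that $w(|y-x|)\le k\delta$.

For type (I), decompose $y-x$ as in Lemma 2.4. At most $k$ summands have $w(|d_l|)>\delta$. Let $z$ be $x$ plus their sum. Lemma 2.4 and (1) give
$$v(y)\ge v(z)+\sum_{w(|d_l|)\le\delta}\big(v(x+d_l)-v(x)\big)\ge v(z).$$

For type (M), $v$ agrees with an affine function on $A$. Replace $A$ by $[x,y]$. The moves at $x$ that decrease $v$ are the edges of a bipartite graph on the coordinates where $x$ and $y$ differ. By (1), every matching in this graph has at most $k$ edges. König's theorem gives a vertex cover $H$ with $|H|\le k$. By Lemma 2.5(i) and (iii), $x$ minimizes $v$ among the bases agreeing with $x$ on $H$.

Release these constraints one at a time. Suppose that $x'$ is optimal before coordinate $j$ is released and $z'$ is optimal afterwards. If $x'_j=z'_j$, then $x'$ is still optimal. Otherwise take $d$ from Lemma 2.5(ii) for $x',z',j$. The basis $z'-d$ satisfies the old constraints, so
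$$v(x'+d)=v(x')+v(z')-v(z'-d)\le v(z').$$
Thus each release costs at most one move, and we end at a minimizer of $v$ on $[x,y]$. □

**Definition 2.8** Let $a\in C\setminus\{0\}$. A separable convex function $v$ is *$a$-admissible* if $v(y')<v(y)$ whenever $y,y'\in A$ and $F(y,y')\le-a$. Denote by $V_a$ the set of points that minimize some $a$-admissible function over $A$.

Clearly $V_a\subset S(a+C)$, and $V_a$ contains the supported points.

**Lemma 2.9** *Let $a=\varepsilon\mathbf 1$ or $a=\varepsilon\mathbf 1'$. Let $w$ be a positive combination of the criteria $f_i$ with $a_i>0$. For $x\in A$ and $\mu\ge0$, the function*
$$v(y)=\mu f_1(y)+w(y)+\tfrac{\varepsilon}{3}\,w(|y-x|) \tag{2}$$
*is $a$-admissible. If $\mu=0$, its minimizers $z$ satisfy $w(z)\le(1+\varepsilon)\min_Aw$.*

*Proof* If $\mu f_1(y')\le\mu f_1(y)$, the triangle inequality gives
$$v(y')-v(y)\le(1+\varepsilon/3)w(y')-(1-\varepsilon/3)w(y).$$
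Both claims follow, because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon<e^\varepsilon$. □

## 3 Scalarization

In this section $x^0\in A$ is a starting point. Rescaling a criterion does not change $F$, so we assume $f(x^0)=\mathbf 1$. The vector $a$ is $\varepsilon\mathbf 1$ or $\varepsilon\mathbf 1'$, and $I=\{i\mid a_i>0\}$. Put
$$\ell=\ln(4m/\varepsilon),\qquad N=4m\ell^2/\varepsilon .$$

**Lemma 3.1** *There is a function $\Phi:A\to\mathbb R$ with $\Phi(x^0)=0$ and the following property. If $\Phi(x)\le1$, then $f_i(x)\le1+\varepsilon$ for $i\in I$, and there is $w=\sum_{i\in I}\lambda_if_i$ with $\lambda_i\ge1/2$ and $\sum_i\lambda_i\le N$ such that*
$$\Phi(x+d)-\Phi(x)\le w(d)+w(|d|)^2\quad\text{whenever } x+d\in A,\ w(|d|)\le\tfrac12. \tag{3}$$
*In particular, $w(x)\le2N$.*

*Proof* Let $\theta=\varepsilon/(2\ell)\le1/4$ and $\Lambda=\ln(1+1/\theta)>1$. For $t\ge0$ define
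$$r(t)=\begin{cases}\theta+1-t,&t\le1,\\ \theta e^{-(t-1)/\theta},&t\ge1,\end{cases}\qquad \phi(t)=\int_1^t\frac{ds}{r(s)}.$$
Put $\Phi=\sum_{i\in I}\phi\circ f_i$ and $\lambda_i=1/r(f_i(x))\ge1/2$. Since $r$ is 1-Lipschitz,
$$\phi(t+h)-\phi(t)\le-\ln\big(1-h/r(t)\big)\le h/r(t)+(h/r(t))^2$$
whenever $t+h\ge0$ and $|h|\le r(t)/2$. Summation gives (3).

With $X=4m/\varepsilon\ge8$ we have $1+1/\theta\le1+X^2/4\le X^2/e$. Hence $1+\Lambda\le2\ell$. Since $\phi\ge-\Lambda$, the inequality $\Phi(x)\le1$ implies
$$\sum_{i\in I}\big(1+\phi(f_i(x))^+\big)\le m(1+\Lambda)\le2m\ell\le X^2 .$$
For $t\ge1$ we have $1+\phi(t)=e^{(t-1)/\theta}$, so $f_i(x)\le1+2\ell\theta=1+\varepsilon$. Finally, $1/r\le(1+\phi^+)/\theta$ gives $\sum_i\lambda_i\le2m\ell/\theta=N$. □

**Theorem 3.2** *Let $A$ have either type and $a=\varepsilon\mathbf 1$. There is a 1-chain from $x^0$, along which $f\le(1+\varepsilon)f(x^0)$, that ends within distance $48m\ell^2/\varepsilon^2$ of a point $z\in V_a$. The point $z$ minimizes a positive weighted sum up to the factor $1+\varepsilon$.*

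*Proof* Starting from $x^0$, make moves that decrease $\Phi$ for as long as possible. Let $x$ be the last point. Lemma 3.1 bounds $f$ along this chain and provides $w$ at $x$.

Define $v$ by (2) with $\mu=0$. By (3), condition (1) holds with $\delta=\varepsilon/3$. A minimizer $y$ of $v$ satisfies $w(y)\le v(y)\le v(x)=w(x)\le2N$. Lemma 2.7 therefore gives a minimizer $z$ with $\operatorname{dist}(x,z)\le12N/\varepsilon$. Lemma 2.9 completes the proof. □

For matroids we obtain a better bound by following the solutions of a parametric equilibrium problem on $P=\operatorname{conv}A$. Put $s_i(\xi)=1+\varepsilon-f_i(\xi)$. Let $\Omega$ be the set of $\xi\in P$ such that $s_i(\xi)>0$ for $i\in I$, $f_i(\xi)\le1$ for $i\notin I$, and
$$\sum_{i\in I}\frac{c_{ij}}{s_i(\xi)}\le\frac12 \tag{4}$$
for every $j$ with $0<\xi_j<1$.

**Lemma 3.3** *Let $A$ have type (M), and let $\xi$ lie in the connected component of $x^0$ in $\Omega$. Then an $(m+1)$-chain joins $x^0$ to a vertex of the smallest face of $P$ containing $\xi$, and all its members $z$ satisfy $f(z)\le\mathbf 1+a$.*

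*Proof* We first round any $\zeta\in\Omega$ to a vertex $z$ of its smallest face with $f(z)\le\mathbf 1+a$. Start at $\zeta$, and let $J\ne\emptyset$ be the set of fractional coordinates of the current point. Call $i\in I$ *active* if $\sum_{j\in J}c_{ij}>s_i(\zeta)$.

By (4), fewer than $|J|/2$ indices are active. The smallest face of the current point has dimension at least $|J|/2$. Hence some line through this point, within the affine hull of the face, keeps every active $f_i$ constant. Follow it to the relative boundary in a direction that does not increase $f_1$, and repeat until a vertex is reached. Once $i$ is inactive, the total later increase of $f_i$ is at most $s_i(\zeta)$. This gives the required $z$.

For a face $Q$ of $P$, let $\Omega_Q$ consist of the points of $\Omega\cap Q$ that satisfy (4) for every coordinate that is nonconstant on $Q$. These finitely many sets are convex and closed in $\Omega$. Every point of $\Omega$ belongs to the set associated with its smallest face.

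By connectedness, there are faces $Q_0=\{x^0\},Q_1,\dots,Q_r$ with $r\ge1$, where $Q_r$ is the smallest face of $\xi$, and points $\zeta_l\in\Omega_{Q_{l-1}}\cap\Omega_{Q_l}$. Whether a point of $Q$ lies in $\Omega_Q$ depends only on its image under $f$. We may therefore take $\zeta_l$ to be a vertex of $Q_{l-1}\cap Q_l\cap f^{-1}(f(\zeta_l))$. For $1\le l<r$, the points $\zeta_l$ and $\zeta_{l+1}$ are then vertices of the polytope
$$R_l=Q_l\cap f^{-1}\big(\operatorname{conv}\{f(\zeta_l),f(\zeta_{l+1})\}\big)\subset\Omega_{Q_l}.$$
Join them along edges of $R_l$.

Let $\zeta$ be the midpoint of such an edge and $Q$ its smallest face in $P$. Then $Q$ contains the edge. The set $Q\cap f^{-1}(f(\zeta))\subset R_l$ has $\zeta$ in its relative interior, so it lies in the edge. Its dimension is at least $\dim Q-m$. Thus $\dim Q\le m+1$.

Now round every vertex of the edge path from $\zeta_1=x^0$ to $\zeta_r\in Q_r$. Consecutive roundings lie in a face of dimension at most $m+1$, so they form the required chain. □

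**Theorem 3.4** *Let $A$ have type (M) and $a=\varepsilon\mathbf 1$. There is an $(m+1)$-chain from $x^0$, along which $f\le(1+\varepsilon)f(x^0)$, that ends within distance $8m/\varepsilon$ of a supported point.*

*Proof* For $\xi\in P$ put $\tilde s_i(\xi)=\max\{s_i(\xi),\varepsilon/(2m)\}$ and $w_\xi=\sum_if_i/\tilde s_i(\xi)$. Denote the coefficients of $w_\xi$ by $w_{\xi j}$. With $L=9m^2/\varepsilon$ and $t\in[0,1]$, define
$$v_{t,\xi}(\zeta)=w_\xi(\zeta)+L\sum_j\big(t+(w_{\xi j}-\tfrac14)^+\big)\,|\zeta_j-x^0_j| .$$
This function is affine on $[0,1]^n$. Consider the problem of finding $\xi\in P$ that minimizes $v_{t,\xi}$ over $P$. Its solutions are the fixed points of the continuous map $G(t,\xi)=\operatorname{proj}_P(\xi-\nabla v_{t,\xi})$.

Let $\xi$ be a solution. Then $w_\xi(\xi)\le w_\xi(x^0)$. Since $f_i(\xi)-1\ge\varepsilon-\tilde s_i(\xi)$, we get
$$w_\xi(x^0)=\sum_i1/\tilde s_i(\xi)\le m/\varepsilon. \tag{5}$$
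Hence $\tilde s_i(\xi)\ge\varepsilon/m$, so $\tilde s_i(\xi)=s_i(\xi)$.

Moreover, $v_{t,\xi}(x^0)<L/4$. Every basis minimizing $v_{t,\xi}$ therefore agrees with $x^0$ wherever $w_{\xi j}\ge1/2$, and equals $x^0$ if $t=1$. The point $\xi$ is a convex combination of such bases. Thus $\xi\in\Omega$, and $\xi=x^0$ if $t=1$.

By Lemma 2.6, some solution $\xi$ for $t=0$ lies in the component of $x^0$ in $\Omega$. Lemma 3.3 gives a chain ending at a basis $x$ that minimizes $v_{0,\xi}$. By (5), $w_\xi(x)\le m/\varepsilon$.

A move $d$ with $w_\xi(|d|)\le1/4$ changes only unpenalized coordinates. So (1) holds with $v=w=w_\xi$ and $\delta=1/4$. Apply Lemma 2.7 with $y$ a minimizer of $w_\xi$. □

*Remark 3.5* By Theorem 3.4, the bases within $8m/\varepsilon$ exchanges of the supported ones form a $(1+\varepsilon)$-approximate Pareto set. This should be compared with the factor $m$ in [16]. The rounding step in Lemma 3.3 is the argument of Beck and Fiala [21], adapted to matroids by Király et al. [22]. Grandoni et al. [23] combined low-dimensional faces with a separate treatment of expensive elements. Potentials like $\Phi$ are standard for packing problems [24], and the penalty in (2) follows Ekeland's variational principle [25].

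We now keep $f_1$ exact. For the rest of this section, $a=\varepsilon\mathbf 1'$ and $q=f_2+\dots+f_m$.

**Lemma 3.6** *Let $A$ have either type. Let $v$ be $a$-admissible, let $w$ be a positive combination of $f_2,\dots,f_m$, and suppose that (1) holds at $x$. For every $R\ge w(x)/\varepsilon$ there is $z\in S(a+C)$ with*
$$\operatorname{dist}(x,z)\le2R/\delta,\qquad v(z)\le\min\{v(y)\mid y\in A,\ w(y)\le R\}.$$

*Proof* Apply Lemma 2.7 to a point $y$ attaining the minimum. Since $z\le x+y$, we have $w(z)\le(1+\varepsilon)R$. If $F(z,z')\le-a$, then $w(z')\le e^{-\varepsilon}w(z)\le R$ and $v(z')<v(z)\le v(y)$. This contradicts the choice of $y$. □

**Theorem 3.7** *Let $A$ have type (M). There is a $17m/\varepsilon^2$-chain from $x^0$ to a supported point, each member $z$ of which satisfies $F(x^0,z)\le a$ or $z\in S(a+C)$.*

*Proof* Let $Q$ be the face of $P$ on which $\xi_j=x^0_j$ whenever the $j$th coefficient of $q$ exceeds $\varepsilon/2$. Choose an efficient point $\xi$ of $f$ on $Q$ with $f(\xi)\le\mathbf 1$. Every efficient point of a linear vector problem on a polytope minimizes a positive weighted sum [26]. Let $w$ be such a sum for $\xi$ on $Q$.

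The segment from $x^0$ to $\xi$ lies in $\Omega$. Lemma 3.3 gives a chain from $x^0$ to a basis $x_0$ minimizing $w$ on $Q$, with $q(x_0)\le2m$.

Suppose that a basis $x_l$ minimizes $w+tq$ on $Q$ for some $t\ge0$, but does not minimize $q$ there. Among the moves at $x_l$ within $Q$ that decrease $q$, choose $d$ with the least ratio $t'=-w(d)/q(d)$. Then $t'\ge t$. By Lemma 2.5(iii), both $x_l$ and $x_{l+1}=x_l+d$ minimize $w+t'q$ on $Q$. This produces a 1-chain $x_0,\dots,x_r$ along which $q$ decreases. Its last point minimizes $w+tq$ on $Q$ for all large $t$.

Every move at $x_l$ with $q(|d|)\le\varepsilon/2$ stays in $Q$. Apply Lemma 3.6 at $x_l$, with its function $w+tq$ as $v$, with $q$ as $w$, and with $\delta=\varepsilon/2$ and $R=2m/\varepsilon$. We obtain $z_l\in S(a+C)$ within distance $8m/\varepsilon^2$ of $x_l$.

For $l=r$, take $t$ so large that the minimizers of $w+tq$ on $A$ also minimize $q$. They satisfy $q\le R$, so $z_r$ is supported. The chain from $x^0$ to $x_0$, followed by $z_0,\dots,z_r$, has the required properties. □

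For type (I) there is no analogue of the face $Q$. We work instead at several scales of $f_1$.

**Theorem 3.8** *There is a number $k_0(m,\varepsilon)$ with the following property. Let $A$ have type (I) and $x^0\in S(a+C)$. Then there is a 1-chain from $x^0$, along which $F(x^0,\cdot)\le a$, that ends within distance $k_0(m,\varepsilon)$ of a point $z$ such that*
$$z\in V_a,\qquad\text{or}\qquad z\in S(a+C)\ \text{ and }\ f_1(z)<f_1(x^0).$$

*Proof* We first fix constants depending only on $m$ and $\varepsilon$. Let $R=2m+16N/\varepsilon$ and $W=2NR$. By the pigeonhole principle, choose $T\ge3$ so that every sequence of $T$ points in $[1/6,NR]^m$ has two nonconsecutive terms agreeing in each coordinate up to a factor $e^{\varepsilon/4}$. Put
$$\beta=\frac1{2T},\quad B=\frac{16W}{\beta}+1,\quad\gamma=\frac{\beta}{2B+2},\quad\delta=\frac{\varepsilon\gamma}{24},\quad k_0=\frac W\delta+4 .$$
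Then $\gamma\le\beta/2$ and $\delta\le\beta/16$. Since $\gamma\le1/(32W)$, we also have $2\delta W+\gamma\le\varepsilon/24$.

Let $u=1+\tau-f_1$, where $\tau>0$ is so small that, on $A$, $u>0$ is equivalent to $f_1\le1$. Let $K$ be the set of points reached from $x^0$ by 1-chains in $\{u>0,\ \Phi\le1\}$. By Lemma 3.1, $F(x^0,\cdot)\le a$ on $K$. It suffices to find $z$ within distance $k_0$ of $K$.

The function $\Psi(U)=\min_K(\Phi+U/u)$ is continuous on $\mathbb R_+$, tends to infinity, and has $\Psi(0)\le0$. For $t=1,\dots,T$, choose $U_t>0$ with $\Psi(U_t)=t\beta$, and let $x_t$ attain this minimum. Put $u_t=u(x_t)$ and $\gamma_t=U_t/u_t$. Then
$$\Phi(x_t)=t\beta-\gamma_t\le\tfrac12 .$$
Let $w_t$ be given by Lemma 3.1 at $x_t$. On $\mathbb R^n_+$ we have $q/2\le w_t\le Nq$.

For a move $d$ at $x_t$, write $\sigma=w_t(|d|)$ and $\rho=f_1(d)/u_t$. If $\sigma\le\delta$ and $\rho<1$, then $x_t+d\in K$ by (3). The minimality of $x_t$ then gives
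$$w_t(d)+\sigma^2+\gamma_t\frac{\rho}{1-\rho}\ge0. \tag{6}$$

*Case 1: $\gamma_t\ge\gamma$ for some $t$.* Write $x=x_t$ and $w=w_t$, and define $v$ by (2) with $\mu=\gamma_t/u_t$. To verify (1), we must show that $\gamma_t\rho+w(d)\ge-\varepsilon\sigma/3$ when $\sigma\le\delta$.

This is clear if $\gamma_t\rho\ge\sigma$. Otherwise $\rho<1$. Put $\eta=w(d)+\sigma^2$, so that $|\eta|\le2\sigma\le\gamma/12$. Solving (6) for $\rho$ gives
$$\gamma_t\rho+w(d)\ge-\sigma^2-\frac{\eta^2}{\gamma_t-\eta}\ge-\frac{6\sigma^2}{\gamma}\ge-\frac{\varepsilon\sigma}{4}.$$

Lemma 3.6, with the bound $R_0=2w(x)/\varepsilon$, now gives $z\in S(a+C)$ with $v(z)\le v(x)$ and $\operatorname{dist}(x,z)\le W/\delta$. If $z$ minimizes $v$ on $A$, then $z\in V_a$. If $w(z)>w(x)$, then (2) forces $f_1(z)<f_1(x)\le1$.

Suppose that neither holds, and put
$$R_1=\min\{w(y)\mid y\in A,\ v(y)<v(z)\}>R_0 .$$
Since $w(z)\le w(x)<R_1/2$, condition (1) holds at $z$ with $R_1/2$ in place of $\delta$. Lemma 3.6, with the bound $R_1$, gives $z'\in S(a+C)$ with $\operatorname{dist}(z,z')\le4$ and $v(z')<v(z)$. Then $w(z')\ge R_1>w(x)$, so $f_1(z')<1$. Thus $z'$ is the required point.

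*Case 2: $\gamma_t<\gamma$ for all $t$.* We have
$$(t+1)\beta\le\Phi(x_t)+U_{t+1}/u_t\le t\beta+\gamma u_{t+1}/u_t ,$$
and hence
$$u_{t+1}\ge(2B+2)u_t. \tag{7}$$
Define
$$p^*=\min\{f_1(y)\mid y\in A,\ q(y)\le R\},\qquad Y_t=\{y\in A\mid f_1(y)\le p^*+u_t/2\},\qquad\alpha_t=\min_{Y_t}w_t .$$
Since $p^*\le f_1(x_T)$, every $y\in Y_t$ has $u(y)\ge u_T/2>\tau$, that is, $f_1(y)<1$. As $x^0\in S(a+C)$, this implies $q(y)>e^{-\varepsilon}>1/3$. Therefore $1/6\le\alpha_t\le NR$.

Apply the choice of $T$ to the vectors formed by $\alpha_t$ and the $m-1$ weights of $w_t$. We find $t$ and $t'\ge t+2$ such that $w_t\ge e^{-\varepsilon/2}\alpha_t$ on $Y_{t'}$. Consequently, every $z$ with
$$z\in Y_{t'},\qquad w_t(z)\le(1+\varepsilon/2)\alpha_t \tag{8}$$
belongs to $S(a+C)$. Indeed, $F(z,z')\le-a$ would give $z'\in Y_{t'}$ and $w_t(z')<e^{-\varepsilon/2}\alpha_t$. Such a point $z$ also has $f_1(z)<1$. It remains to find one near $x=x_t$.

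Write $w=w_t$ and choose $y\in Y_t$ with $w(y)=\alpha_t$. Decompose $y-x$ as in Lemma 2.4. The sizes $w(|d|)$ of the summands add up to at most $W$. Among the summands of size at most $\delta$, let $g$ be the sum of those with $f_1(d)>0$, and $h$ the sum of the others. Put $z=y-g-h\in A$. Then $\operatorname{dist}(x,z)\le W/\delta$.

To bound $f_1(z)$, divide the summands of $h$ greedily into at most $B$ batches, each of total size at most $\beta/8$. Let $h'$ be the sum of one batch. Applying (3) to its partial sums shows that $x+h'\in K$ and
$$\Phi(x+h')\le t\beta+\beta/4<\Phi(x_{t+1}).$$
The minimality of $x_{t+1}$ gives $u(x+h')<u_{t+1}$, so $-f_1(h')<u_{t+1}$. By (7),
$$f_1(z)\le f_1(y)+Bu_{t+1}\le p^*+(B+1)u_{t+1}\le p^*+u_{t'}/2 .$$
Thus $z\in Y_{t'}$.

To bound $w(z)$, first sum (6) over the summands of $h$. This gives $w(h)\ge-\delta W$. For $g$ there are two possibilities.

- If $q(y-g)\le R$, then $f_1(y-g)\ge p^*$, so $f_1(g)\le u_t/2$. The numbers $\rho$ of the summands of $g$ are positive and add up to at most $1/2$. Summing (6) gives $w(g)\ge-\delta W-\gamma$.
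- If $q(y-g)>R$, then $y-g\le x+y$ gives $q(y)>R-2m$, so $\alpha_t\ge8N/\varepsilon$. Since $x+g\ge0$, we have $w(g)\ge-2N\ge-\varepsilon\alpha_t/4$.

In both cases,
$$w(z)\le\alpha_t+\varepsilon\alpha_t/4+2\delta W+\gamma\le(1+\varepsilon/2)\alpha_t .$$
This proves (8). □

## 4 Connectedness of the solution set

We now join the chains of Section 3 and examine how far the resulting bounds can be improved. The first lemma is the discrete form of the classical parametric argument [5, 9].

**Lemma 4.1** *For either type and every $a\in C\setminus\{0\}$, the set $V_a$ is 1-connected in itself.*

*Proof* Let $x\ne y$ minimize a separable convex function $v$. By Lemma 2.4 or Lemma 2.5(ii), there is a move $d$ with $x+d,\ y-d\in[x,y]$ and
$$v(x+d)+v(y-d)\le v(x)+v(y).$$
So $x+d$ is a minimizer closer to $y$ in the $\ell_1$-norm. Hence any two minimizers of $v$ are joined by a 1-chain of minimizers.

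If $v_0,v_1$ are $a$-admissible, so is $v_t=(1-t)v_0+tv_1$ for $t\in[0,1]$. Assign to $t$ the 1-chain component of $V_a$ containing the minimizers of $v_t$. The parameters assigned to each component form a closed set. These finitely many sets partition $[0,1]$, so only one component occurs. □

**Theorem 4.2** *Let $E\subset C$ be an improvement set. Then $S(E)$ is $k$-connected in $S(E+a)$ in each of the following cases:*

(i) *$A$ has type (I), $a=\varepsilon\mathbf 1$ and $k=48m\varepsilon^{-2}\ln^2(4m/\varepsilon)$;*

(ii) *$A$ has type (M), $a=\varepsilon\mathbf 1$ and $k=8m/\varepsilon$;*

(iii) *$A$ has type (M), $a=\varepsilon\mathbf 1'$ and $k=17m/\varepsilon^2$;*

(iv) *$A$ has type (I), $a=\varepsilon\mathbf 1'$, $E=E_0$ and $k=k_0(m,\varepsilon/2)$.*

*Proof* In cases (i)–(iii), Theorems 3.2, 3.4 and 3.7, respectively, join any $x^0\in S(E)$ to $V_a$ by a $k$-chain. By Lemma 2.3, this chain and $V_a$ lie in $S(E+a)$. Apply Lemma 4.1.

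In case (iv), put $a'=a/2$. Every efficient point belongs to $S(a'+C)$. Apply Theorem 3.8 with $\varepsilon/2$, and restart from the resulting point whenever it is not in $V_{a'}$. Each restart strictly decreases $f_1$, so we reach $V_{a'}$. By Lemma 2.3, all points visited, and $V_{a'}$ itself, lie in $S(2a'+C)\subset S(E_a)$. Lemma 4.1 completes the proof. □

A *multiple-choice problem* asks for one option from each of finitely many groups, and the costs of the chosen options are added. Its feasible set has both types. In both, the distance between two solutions is the number of groups in which they differ.

**Theorem 4.3** *Let $r,p$ be positive integers with $2r\le m$ and $r\le p$. Suppose that $a\in C$ has $2r$ coordinates not exceeding $10^{-4}/p$. Then there is a multiple-choice problem whose efficient set is not $(rp/16)$-connected in $S(E_a)$.*

*Proof* Assume that these are the first $2r$ coordinates, and arrange them in pairs $(2l-1,2l)$. Put $\nu=1/(32r)$ and $D=3p+4$. We first describe the costs in these $2r$ criteria. Unspecified costs are zero.

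(a) For each pair $l$ there are $p$ groups with three options. Their costs in that pair are
$$(2,0),\qquad(0,2),\qquad\Big(1+\frac1{2p},\,1-\frac1{4p}\Big).$$
Call the third option *balanced*. Let $t_l$ be the proportion of balanced choices, and let $j_l$ be the number of first choices minus the number of second choices. These groups contribute $(p+j_l+t_l/2,\ p-j_l-t_l/4)$.

(b) For each $i\le2r$ there are $2rp$ groups with two options. The *home* option costs $\nu$ in criterion $i$. The *away* option costs $\nu/r$ in each of the $2r$ criteria.

(c) One further group has a *neutral* option costing $D$ in each of the $2r$ criteria. It also has options $(i,u)$, where $i\le2r$ and $u_1,\dots,u_r$ are multiples of $1/(8p)$ in $[0,2]$. Option $(i,u)$ costs $(1+u_l,3-u_l)$ in every pair $l$, with a surcharge $G_i$ in criterion $i$.

The groups in (a) and (b) together contribute at most $3p$ to each of these criteria. Let $x^0$ use only balanced, home and neutral options. Choose $G_i$ so that the least value of $f_i$ among solutions using an option $(i,u)$ is $f_i(x^0)+2^{-9}$. Then $0<G_i\le D+3p$, so the first $2r$ criteria take values in $[1,16p]$. This least value is attained at a solution $y^i$ without balanced options, and $f_{i'}(y^i)\le D-1$ for all other $i'\le2r$.

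For $i>2r$, let $f_i$ be the number of balanced options plus $\tau$, where $\tau$ is charged to every option in (c). Take $\tau>0$ so small that $\ln(1+1/\tau)>\max_ia_i$.

*The point $x^0$ is efficient.* Let $z$ use the neutral option and $h$ away options. Give pair $l$ the weights $(3,1)$ if $j_l\ge1$, and $(1,3)$ otherwise. The weighted change from $x^0$ in the groups (a) of that pair is, respectively,
$$2j_l-\tfrac54(1-t_l)\qquad\text{or}\qquad-2j_l+\tfrac14(1-t_l).$$
Each away option adds at least $4\nu-3\nu$. Denoting the weights by $\lambda_i$, we obtain
$$\sum_{i\le2r}\lambda_i\big(f_i(z)-f_i(x^0)\big)\ge\frac14\sum_l(1-t_l)+\nu h. \tag{9}$$
A solution with $f\le f(x^0)$ must use the neutral option, by the choice of the surcharges. By (9), it equals $x^0$.

*A set that chains cannot leave.* Let $Z$ consist of the solutions that use the neutral option and satisfy $f_i\le f_i(x^0)+2^{-8}$ for all $i\le2r$. On $Z$, (9) gives $\sum_l(1-t_l)\le r/16$ and $h\le r^2/2$. Let $z\notin Z$ be within distance $rp/16$ of $Z$. Then $z$ satisfies
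$$\sum_l(1-t_l)\le r/8,\qquad h\le rp. \tag{10}$$
We claim that some solution $y$ without balanced options has $f_i(y)\le f_i(z)-2^{-9}$ for all $i\le2r$.

If $z$ uses the neutral option, then $f_i(z)>f_i(x^0)+2^{-8}$ for some $i\le2r$, and $y=y^i$ works.

Suppose that $z$ uses an option $(i,u)$. Without balanced options, $j_l+u_l$ can equal any multiple of $1/(8p)$ in $[-p,p+2]$. For $z$, the number $j_l+u_l+3t_l/8$ is such a multiple, because $|j_l|\le p-pt_l$. Keeping $i$ fixed, we can therefore remove all balanced options while increasing each $j_l+u_l$ by $3t_l/8$. This lowers both criteria of pair $l$ by $t_l/8$.

By (10), at most $r/4$ pairs had $t_l<1/2$. For each criterion in these pairs, switch $r$ of its home options to away options. There are enough of them by (10). Removing these home options saves $1/32$ in that criterion. All new away options together add at most $1/64$ to any criterion. Hence each of the first $2r$ criteria has decreased by at least $1/64$, which proves the claim.

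It follows that $F_i(z,y)\le-2^{-9}/(16p)<-10^{-4}/p\le-a_i$ for $i\le2r$. By (10), $z$ uses a balanced option, so $F_i(z,y)<-a_i$ for $i>2r$ as well. Thus $z\notin S(E_a)$.

No $(rp/16)$-chain in $S(E_a)$ starting at $x^0$ can therefore leave $Z$. However, an efficient solution minimizing $f_1$ has $f_1\le f_1(y^2)<D$, so it lies outside $Z$. □

For $a\in C$, let $\kappa_{\mathrm I}(a)$ be the least integer $k$ such that the efficient set is $k$-connected in $S(E_a)$ for every problem of type (I) with $m$ criteria as in Section 2. Put $\kappa_{\mathrm I}(a)=\infty$ if there is no such integer. Define $\kappa_{\mathrm M}(a)$ in the same way for type (M).

**Theorem 4.4** *Let $m\ge2$ and $a\in\mathbb R^m_+$.*

(i) *Each of $\kappa_{\mathrm I}(a)$ and $\kappa_{\mathrm M}(a)$ is finite if and only if at most one coordinate of $a$ is zero.*

(ii) *If $0<\varepsilon\le10^{-4}/m$, then*
$$10^{-6}\,\frac m\varepsilon\le\kappa_{\mathrm M}(\varepsilon\mathbf 1)\le\frac{8m}\varepsilon,\qquad10^{-6}\,\frac m\varepsilon\le\kappa_{\mathrm I}(\varepsilon\mathbf 1)\le\frac{48m}{\varepsilon^2}\ln^2\frac{4m}\varepsilon .$$
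*The upper bounds hold for all $0<\varepsilon\le1$.*

*Proof* (i) Necessity. If two coordinates vanish, Theorem 4.3 applies with $r=1$ and every $p$. Both numbers are then infinite.

Sufficiency. After renumbering the criteria, $a\ge\varepsilon\mathbf 1'$ for some $\varepsilon\in(0,1]$. Since $S(E_{\varepsilon\mathbf 1'})\subset S(E_a)$, the claim follows from Theorem 4.2(iii) and (iv).

(ii) The upper bounds follow from Theorem 4.2(i) and (ii). For the lower bounds, apply Theorem 4.3 with $r=\lfloor m/2\rfloor\ge m/3$ and $p=\lfloor10^{-4}/\varepsilon\rfloor\ge\max\{m,10^{-4}/(2\varepsilon)\}$. □

*Remark 4.5*

(i) Theorem 4.3 of [4] assumes a convex feasible set, concavity, near $E$-subconvexlikeness, and a point $x$ with $F(x,A)\subset E$. The last assumption cannot hold when $0\in F(x,x)$ for all $x$. Theorem 4.2 uses none of these assumptions.

(ii) Theorem 4.2 connects $S(E)$ inside the larger set $S(E+a)$. It does not assert that either set is connected in itself. The case $a=0$ of Theorem 4.4 shows that the enlargement cannot be omitted, in agreement with [11, 12].

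(iii) A distinction between one and two exact criteria also occurs in [15]. There it concerns the cardinality of approximate Pareto sets rather than their connectedness.

## 5 Conclusions

For bounded integer programs and matroids with nonnegative linear costs, a relative tolerance replaces convexity in the scalarization approach to connectedness. Steps of bounded size connect all efficient solutions through approximately efficient ones precisely when at most one tolerance is zero. For matroids, the best step size has order $m/\varepsilon$ when $\varepsilon\le10^{-4}/m$.

For integer programs, two quantitative questions remain. The dependence on a common tolerance lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, up to logarithmic factors. With one exact criterion, our proof gives a bound exponential in $m$, and we do not know whether a polynomial bound holds. We have also not treated bifunctions that do not arise from optimization problems.

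## References

1. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**, 516–529 (2011)
2. Gutiérrez, C., Jiménez, B., Novo, V.: Improvement sets and vector optimization. Eur. J. Oper. Res. **223**, 304–311 (2012)
3. Chen, C.R., Zuo, X., Lu, F., Li, S.J.: Vector equilibrium problems under improvement sets and linear scalarization with stability applications. Optim. Methods Softw. **31**, 1240–1257 (2016)
4. Liang, H., Wan, Z., Zhang, L.: The connectedness of the solutions set for set-valued vector equilibrium problems under improvement sets. J. Inequal. Appl. **2020** (2020)
5. Naccache, P.H.: Connectedness of the set of nondominated outcomes in multicriteria optimization. J. Optim. Theory Appl. **25**, 459–467 (1978)
6. Gong, X.H.: Connectedness of the solution sets and scalarization for vector equilibrium problems. J. Optim. Theory Appl. **133**, 151–161 (2007)
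7. Gong, X.H., Yao, J.C.: Connectedness of the set of efficient solutions for generalized systems. J. Optim. Theory Appl. **138**, 189–196 (2008)
8. Han, Y., Huang, N.J.: The connectedness of the solutions set for generalized vector equilibrium problems. Optimization **65**, 357–367 (2016)
9. Ehrgott, M.: On matroids with multiple objectives. Optimization **38**, 73–84 (1996)
10. Bachtler, O., Fritz, F., Ruzika, S.: An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615 (2026)
11. Ehrgott, M., Klamroth, K.: Connectedness of efficient solutions in multiple criteria combinatorial optimization. Eur. J. Oper. Res. **97**, 159–166 (1997)
12. Gorski, J., Klamroth, K., Ruzika, S.: Connectedness of efficient solutions in multiple objective combinatorial optimization. J. Optim. Theory Appl. **150**, 475–497 (2011)
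13. Gorski, J., Klamroth, K., Sudhoff, J.: Biobjective optimization problems on matroids with binary costs. Optimization **72**, 1931–1960 (2023)
14. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proc. 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
15. Herzel, A., Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: One-exact approximate Pareto sets. J. Glob. Optim. **80**, 87–115 (2021)
16. Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: The power of the weighted sum scalarization for approximating multiobjective optimization problems. Theory Comput. Syst. **66**, 395–415 (2022)
17. Graver, J.E.: On the foundations of linear and integer linear programming I. Math. Program. **9**, 207–226 (1975)
18. Murota, K., Saito, H., Weismantel, R.: Optimality criterion for a class of nonlinear integer programs. Oper. Res. Lett. **32**, 468–472 (2004)
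19. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
20. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
21. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
22. Király, T., Lau, L.C., Singh, M.: Degree bounded matroids and submodular flows. Combinatorica **32**, 703–720 (2012)
23. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Math. Program. **146**, 525–554 (2014)
24. Plotkin, S.A., Shmoys, D.B., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. **20**, 257–301 (1995)
25. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
26. Isermann, H.: Proper efficiency and the linear vector maximum problem. Oper. Res. **22**, 189–191 (1974)
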